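# Convergence in Constraint Acquisition: A Dichotomy for Boolean Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constraint acquisition system can stop when the examples classified by the user leave a single candidate concept. Bessiere, Koriche, Lazaar and O'Sullivan proved that detecting this situation, called convergence, is coNP-complete, using one constraint language on five values. This paper classifies all finite Boolean languages. When the training set contains a positive example, convergence is polynomial for three explicit families of languages and coNP-complete for every other language. The algorithms also return an informative query whenever one exists. Without a positive example, two of the families remain polynomial and the third is solved in quasi-polynomial time. The Boolean languages for which convergence is coNP-complete are thus determined exactly, unless NP has quasi-polynomial algorithms.

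## 1 Introduction

Constraint acquisition builds a constraint network from assignments that a user labels as solutions or non-solutions. Labelling takes effort, so the learner should know when further examples are useless. This happens when all the candidate networks that fit the examples have the same solutions. The version space is then said to have *converged*.

Bessiere et al. [2] showed that testing convergence is coNP-complete. Their reduction uses a specially designed language with five values and a relation of arity four. In an application, the language is fixed in advance, and their theorem does not tell the designer which choices make the test difficult. For satisfiability, the corresponding question on two values is answered by Schaefer's theorem [11].

In this paper we answer it for convergence. Three families of Boolean languages are tractable. The first mixes single parity equations with conjunctions of literals. The second mixes equalities with conjunctions of positive clauses and negative literals. The third is the dual of the second. Every other finite Boolean language is coNP-complete, even when a solution of the target network is given. The frontier differs from Schaefer's, and it is not determined by the concepts that a language can express: the relation $x=y$ is tractable, whereas $x=y=z$ is not.

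Section 2 fixes the notation and Section 3 states the classification. The algorithms are given in Section 4 and the hardness proof in Section 5. Section 6 deals with training sets that have no positive example. Section 7 discusses earlier work and Section 8 concludes.

## 2 Background

This section recalls the framework of [2] and restates convergence as a search for one assignment.

### 2.1 Constraint Language and Bias

A *Boolean language* $\Gamma$ is a finite set of relations over $\{0,1\}$. It is fixed throughout, and $k\ge 1$ bounds its arities. A *constraint* applies a relation of $\Gamma$ to a tuple of variables from a finite set $X$, with repetitions allowed. A *network* is a set of constraints, and the *concept* it represents is its set of solutions. A *bias* $\mathbf B$ is any set of constraints, and its subsets are the candidate networks.

The *dual* of a language is obtained by exchanging 0 and 1. This does not affect any problem considered here. Sums of assignments are taken coordinatewise modulo 2.

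### 2.2 Version Spaces

A *training set* $E$ consists of assignments labelled positive or negative. Its *version space* is the set of concepts represented by subsets of $\mathbf B$ that accept the positive examples and reject the negative ones.

**Definition 1 (Convergence Problem).** *Given $X$, a bias $\mathbf B$ over $\Gamma$ and a training set $E$, the problem $\mathrm{Conv}(\Gamma)$ asks whether the version space contains exactly one concept. $\mathrm{Conv}^+(\Gamma)$ is its restriction to training sets with a positive example.*

Let $S$ be the set of constraints of $\mathbf B$ satisfied by all positive examples, and let $N$ be the set of negative examples. We write $\kappa(x)$ for the set of constraints of $S$ violated by an assignment $x$. The networks that fit $E$ are the subsets of $S$ that meet $\kappa(e)$ for every $e\in N$. If some $\kappa(e)$ is empty, so is the version space. We exclude this easy case from now on.

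**Definition 2 (Informative Assignment).** *An assignment $x$ is* informative *if $\kappa(x)\neq\varnothing$ and no $e\in N$ satisfies $\kappa(e)\subseteq\kappa(x)$.*

These are the informative queries of [2, Proposition 10].

**Lemma 1.** *The version space has converged if and only if there is no informative assignment.*

*Proof.* If $x$ is informative, then $S$ and $S\setminus\kappa(x)$ both fit $E$, and they disagree on $x$. Conversely, suppose that $C\subseteq S$ fits $E$ and has a solution $x$ that violates $S$. Then $C$ meets every $\kappa(e)$ and avoids $\kappa(x)$, so $x$ is informative. □

Checking whether an assignment is informative takes polynomial time, and we call this *testing* it. In particular, $\mathrm{Conv}(\Gamma)$ is in coNP. After convergence, $S$ represents the remaining concept.

## 3 Complexity of Convergence

We now state the classification. A *cube* is a conjunction of literals. A *parity equation* is a single linear equation modulo 2. An *equality* is an equation $x_i=x_j$. A relation is *essentially positive* if it is a conjunction of positive clauses and negative literals. In all these definitions some coordinates may be unused. The empty and full relations are cubes, and every cube is essentially positive.

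**Definition 3 (Tame Language).** *A Boolean language is*

- *of* parity type *if each of its relations is a parity equation or a cube;*
- *of* positive type *if each of its relations is an equality or is essentially positive;*
- *of* negative type *if its dual is of positive type.*

*It is* tame *if it has one of these three types.*

**Theorem 1 (Dichotomy).** *Let $\Gamma$ be a Boolean language. If $\Gamma$ is tame, then $\mathrm{Conv}^+(\Gamma)$ is solvable in polynomial time, and an informative assignment can be computed in polynomial time when there is one. Otherwise, $\mathrm{Conv}^+(\Gamma)$ and $\mathrm{Conv}(\Gamma)$ are coNP-complete.*

**Theorem 2 (Arbitrary Training Sets).** *$\mathrm{Conv}(\Gamma)$ is solvable in polynomial time if $\Gamma$ is of positive or negative type. It is solvable in time $n^{O(\log n)}$ on inputs of size $n$ if $\Gamma$ is of parity type. Hence, unless every problem in NP has a quasi-polynomial algorithm, $\mathrm{Conv}(\Gamma)$ is coNP-complete if and only if $\Gamma$ is not tame.*

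We write OR for $x\vee y$ and NAND for $\neg x\vee\neg y$.

**Example 1.** The languages $\{\mathrm{OR},\,=,\,x\wedge\neg y\}$ and $\{x\oplus y\oplus z=0,\ \ne,\ x\wedge y\}$ are tame. The languages $\{\mathrm{OR},\ne\}$, $\{\mathrm{OR},\mathrm{NAND}\}$ and $\{x=y=z\}$ are not, although their satisfiability problems are polynomial. The last one expresses the same concepts as the tame language $\{=\}$. It is harder because a bias can force two equalities to be kept or discarded together. ♢

## 4 Tractable Languages

In this section $S$ is satisfiable, as is the case when $E$ contains a positive example. Each algorithm tests polynomially many assignments. We show that one of them is informative if any assignment is.

### 4.1 Languages of Parity Type

**Proposition 1.** *If $\Gamma$ is of parity type and $S$ is satisfiable, an informative assignment can be found in polynomial time when one exists.*

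*Proof.* Compute a solution of $S$ by Gaussian elimination, and negate variables so that it becomes the zero vector. The equations are now homogeneous, and each cube requires some variables to be 0. Let $g(x)$ be the set of cubes violated by $x$, and let $L(x)$ be the set of other violated constraints. Then $L(x+y)=L(x)\triangle L(y)$ and $g(x+y)\subseteq g(x)\cup g(y)$.

To *reduce* a vector $y$, repeat the following steps while $\kappa(y)\neq\varnothing$.

1. If $y$ is informative, return it. Otherwise choose $e\in N$ with $\kappa(e)\subseteq\kappa(y)$.
2. If $L(e)=\varnothing$, abandon $y$. Otherwise replace $y$ by $y+e$.

Each replacement strictly shrinks $L(y)$, so a reduction takes polynomial time. The algorithm reduces every unit vector and every sum of two negative examples.

Suppose that it returns nothing, although some $x$ is informative. Consider the subspace $W=\{y\mid g(y)\subseteq g(x)\}$. A reduction that starts in $W$ stays in $W$ and only uses examples from $W$. It is never abandoned, because that would give $\kappa(e)=g(e)\subseteq\kappa(x)$. Thus every starting vector $y\in W$ is the sum of a solution of $S$ and of examples in $N\cap W$ whose sets $L(e)$ partition $L(y)$.

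The unit vectors in the support of $x$ belong to $W$. We can therefore write
$$x=s+e_1+\dots+e_p,$$
where $s$ is a solution of $S$ and $e_i\in N\cap W$. Choose such an expression with $\sum_i|L(e_i)|$ minimum. If $L(e_i)$ and $L(e_j)$ met for some $i\ne j$, substituting the decomposition of $e_i+e_j$ would lower this sum. So the sets $L(e_i)$ partition $L(x)$. As $x$ is not a solution, $p\geq1$. Then $\kappa(e_1)\subseteq\kappa(x)$, a contradiction. □

### 4.2 Languages of Positive or Negative Type

By duality, we only consider the positive type. Let $\Phi$ be the multigraph on $X$ whose edges are the equalities of $S$. A nonempty set of variables is *connected* if it induces a connected subgraph of $\Phi$.

**Proposition 2.** *If $\Gamma$ is of positive type and $S$ is satisfiable, an informative assignment can be found in polynomial time when one exists.*

*Proof.* Let $X_0$ be the union of the components of $\Phi$ that contain the variable of a negative literal. Every solution is 0 on $X_0$. Hence the assignment $m$ that is 0 on $X_0$ and 1 elsewhere is a solution. We identify an assignment with the set $Z$ of variables on which it differs from $m$.

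We have $\kappa(Z)=\delta(Z)\cup f(Z)$, where $\delta(Z)$ is the set of edges leaving $Z$ and $f(Z)$ is the set of other violated constraints. Moreover,
$$f(Y)\subseteq f(Z)\quad\text{if } Y\subseteq Z \text{ and either } Y\subseteq X_0 \text{ or } Z\cap X_0=\varnothing. \tag{1}$$
Indeed, in the first case $Y$ only falsifies negative literals, which $Z$ also falsifies. In the second case both sets only change values from 1 to 0. In particular, $f$ is monotone on the subsets of each component of $\Phi$.

*Normal sets.* Call $Z$ *normal* if it is a union of at most $k$ components of $\Phi$, or if it is connected and $\delta(Z)\ne\varnothing$. From any non-solution $Z$ we obtain, by (1), a normal non-solution $Z'$ with $\kappa(Z')\subseteq\kappa(Z)$:

- If $Z$ meets $X_0$, take a component of the graph induced by $Z\cap X_0$.
- Otherwise, if $\delta(Z)\neq\varnothing$, take a component $Z'$ of the graph induced by $Z$ with $\delta(Z')\ne\varnothing$.
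- Otherwise, $Z$ is a union of components of $\Phi$ and falsifies a positive clause. Keep those of its components that meet this clause.

Normalize each negative example and test the results. If none is informative, substituting them for $N$ does not change the informative assignments. We may thus assume that all negative examples are normal.

*The algorithm.* Let $Z$ be a connected subset of a component $\Phi_0$ of $\Phi$. The *pieces* of $Z$ are the components of $\Phi_0-Z$. Each piece is adjacent to $Z$. We define two kinds of connected supersets of $Z$:

- For $t\in\Phi_0\setminus Z$, the set $Z^t$ is obtained by adding all pieces that do not contain $t$.
- The set $Z^\circ$ is obtained by adding a piece $J$ with $f(J)\subseteq f(Z)$, and repeating with the enlarged set as long as possible.

Let $\mathcal Y$ consist of $\varnothing$, the examples $Y\in N$ with $\delta(Y)\neq\varnothing$, and the complements of these examples in their components. The algorithm tests all unions of at most $k$ components and all members of $\mathcal Y$. It also tests $Z^\circ$ and all $Z^t$ for each connected set $Z=Y\cup\{v\}$ with $Y\in\mathcal Y$ and $v\in X$.

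*Correctness.* Suppose that all tests fail and that an informative set exists. Choose a normal informative set $Z_*$ such that $\kappa(Z_*)$ is inclusion-minimal among non-solutions. By the first tests, $Z_*$ is a connected proper subset of a component $\Phi_0$.

Consider a connected $Z'\subseteq Z_*$ that is not informative. Since $\delta(Z')\ne\varnothing$, some $Y\in N$ satisfies $\kappa(Y)\subseteq\kappa(Z')$. We have $f(Y)\subseteq f(Z')\subseteq f(Z_*)$ and $Z_*$ is informative, so $\delta(Y)\neq\varnothing$. Therefore $Y$ is a connected proper subset of $\Phi_0$. As $\delta(Y)\subseteq\delta(Z')$, it is a union of blocks of the partition of $\Phi_0$ into $Z'$ and its pieces.

Now let $Y_0$ be a largest member of $\mathcal Y$ that is contained in $Z_*$ and is empty or connected. It was tested, so $Y_0\neq Z_*$. Choose $v\in Z_*\setminus Y_0$ such that $Z=Y_0\cup\{v\}$ is connected. There are two cases.

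Suppose first that some piece $J$ of $Z_*$ has $f(J)\subseteq f(Z_*)$. Then $\varnothing\ne\kappa(J)\subseteq\kappa(Z_*)$. Minimality gives $\delta(J)=\delta(Z_*)$, so $J$ is the only piece of $Z_*$. For $t\in J$, the set $Z'=Z^t$ is contained in $Z_*$ and has a single piece. The example $Y$ above is then $Z'$ or its complement in $\Phi_0$.

Suppose now that $Z_*$ has no such piece. The computation of $Z'=Z^\circ$ stays inside $Z_*$. Otherwise, the first added piece not contained in $Z_*$ would contain a piece $J$ of $Z_*$, and monotonicity would give $f(J)\subseteq f(Z_*)$. The example $Y$ above contains no piece of $Z'$, since $f(Y)\subseteq f(Z')$ and such a piece would have been added. So $Y=Z'$.

In both cases $Z'$ is a connected member of $\mathcal Y$ with $Y_0\subsetneq Z'\subseteq Z_*$, a contradiction. □

## 5 Intractable Languages

We first show that a language which is not tame contains small obstructions. We then explain how to eliminate the constants used to define them, and we give a reduction for each obstruction.

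### 5.1 Obstructions

Deleting empty relations does not affect tameness, so we assume that there are none. A language is *$a$-valid* if all its relations contain the tuple $(a,\dots,a)$. Up to duality, one of the following cases holds. Each comes with a set $K$ of *admissible constants*.

- **(i)** $\Gamma$ is 0-valid and 1-valid, and some relation is not closed under complementing tuples. Then $K=\varnothing$.
- **(ii)** $\Gamma$ is 0-valid and not in case (i). Then $K=\{0\}$.
- **(iii)** $\Gamma$ is neither 0-valid nor 1-valid. Then $K=\{0,1\}$.

**Definition 4 (Minor/Variant/Switch).** *A* minor *of $\Gamma$ is obtained from a single relation of $\Gamma$ by substituting variables and admissible constants for its coordinates. A* variant *of a relation is obtained by negating some coordinates. A* switch *is a variant of a ternary relation that contains $000$, does not contain $001$, and has projection $\{00,11\}$ on its first two coordinates.*

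For instance, $\{000,111\}$ is a switch. We call $\{100,010,001\}$ *one-in-three*.

**Lemma 2.** *Let $\rho(x,y,z)$ be neither a switch nor a variant of one-in-three. Suppose that its slice $P=\rho(\cdot,\cdot,\varepsilon)$ is $=$ or $\neq$, and that its other slice $\sigma$ is neither of these. If $P$ is $=$, implication can be obtained from $\rho$ by substituting variables and the constant $\varepsilon$. If $P$ is $\ne$, one of implication, OR and NAND can be obtained by fixing a coordinate.*

*Proof.* If $\sigma\subsetneq P$, then $\rho$ is a switch. If $\sigma$ is a single tuple outside $P$, then $\rho$ is a variant of one-in-three. So $\sigma$ contains some $p\in P$ and some $q\notin P$. These tuples differ in one coordinate, and $\rho$ contains exactly three points of $\{p,q\}\times\{0,1\}$. A binary relation with three tuples is an implication, OR or NAND. This proves the second claim.

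For the first claim, assume $\varepsilon=0$ by duality and $q=01$ by symmetry. If $00\in\sigma$, then $\rho(0,y,z)$ is $y\to z$. Otherwise $11\in\sigma$, and $\rho(x,x,z)$ is $z\to x$. □

**Lemma 3.** *If $\Gamma$ is not tame then, up to duality, its minors include one of the following:*

1. *implication;*
2. *NAND and OR;*
3. *NAND, together with $\ne$ or $x\oplus y\oplus z=0$;*
4. *a switch;*
5. *a variant of one-in-three.*

*Proof. Case (i).* Take a tuple $a$ of a relation that does not contain the complement of $a$. Substitute $x$ for the coordinates where $a$ is 1 and $y$ for the others. The result is $y\to x$.

In the two other cases, we assume that there is no obstruction and prove that $\Gamma$ is tame. Say that a coordinate *toggles* a relation $R$ if flipping it always changes membership in $R$. If every coordinate on which $R$ depends toggles it, then $R$ is a parity equation.

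*Case (ii).* Let $R\in\Gamma$, and view its tuples as sets of coordinates. Then
$$a,b\in R \text{ and } b\subseteq a \quad\text{imply}\quad a\setminus b\in R. \tag{2}$$
Otherwise, putting $x$ on $b$, $y$ on $a\setminus b$ and 0 elsewhere gives an implication. By (2), each member of $R$ is a disjoint union of *atoms*, that is, of minimal nonempty members. If all atoms are singletons, (2) also shows that $R$ is closed under subsets. An atom with at least three elements, split into three blocks, would give the switch $\{000,111\}$.

Suppose that $\{i,j\}$ is an atom. Put $x$ and $y$ on $i$ and $j$, put $z$ on any nonempty set of other coordinates, and put 0 elsewhere. The slice $z=0$ is equality, so the slice $z=1$ is $=$ or $\ne$ by Lemma 2. Hence both elements of any two-element atom toggle $R$.

Let $l$ be a further coordinate. If $\{l\}\notin R$, then $\{i,l\}$ is an atom and $l$ toggles $R$. If $\{l\}\in R$, take any set $a$ not containing $l$. By (2), $a\cup\{l\}\in R$ implies $a\in R$. Applying this to $a\triangle\{i\}$ gives the converse, so $R$ does not depend on $l$. Thus $R$ is a homogeneous parity equation.

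Each relation of $\Gamma$ is therefore a conjunction of negative clauses or a homogeneous parity equation on at least two variables. If all these equations are equalities, $\Gamma$ is of negative type. Otherwise $x\oplus y\oplus z=0$ is a minor, so NAND is not. In a relation closed under subsets, a minimal non-member with at least two elements would give NAND when split into two blocks. These relations are thus cubes, and $\Gamma$ is of parity type.

*Case (iii).* This case is invariant under duality, so we also exclude OR together with $\ne$. A *square* of $R\in\Gamma$ is obtained by fixing all but two coordinates.

Suppose that some square on coordinates $i,j$ is $=$ or $\neq$. By Lemma 2, changing one fixed value gives a square that is again $=$ or $\ne$. This extends to all squares on $i,j$, so both coordinates toggle $R$. If $R$ depends on another coordinate $l$, then some square on $i,l$ is $=$ or $\ne$, and $l$ toggles $R$ too. Hence $R$ is a parity equation.

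Suppose instead that $R$ has no such square. We claim that $R$ is connected under single flips. If not, take two closest tuples in different components. The subcube they span contains no other tuple of $R$, so they differ in at least three coordinates. Split these coordinates into three nonempty blocks, on each of which the first tuple is constant. Identifying each block and fixing the other coordinates gives a variant of $\{000,111\}$, which is excluded.

Assume in addition that NAND is not a minor. Let $i$ be a coordinate that is 1 in some tuple of $R$, and let $a\in R$ have $a_i=0$. Follow a path in $R$ from $a$ up to the first flip of $i$. If raising $i$ in $a$ leaves $R$, there are consecutive tuples on this path such that $i$ can be raised in the second but not in the first. This gives a square with three tuples whose missing tuple is not $00$. Such a square is an implication or NAND, a contradiction. So every coordinate is either always 0 or can always be raised, which means that $R$ is essentially positive. The dual statement holds when OR is not a minor. If neither is a minor, every nonconstant coordinate can be flipped freely, and $R$ is a cube.

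If $\neq$ is a minor, neither OR nor NAND is, and $\Gamma$ is of parity type. Otherwise the parity equations found above are equalities. One of OR and NAND is not a minor, so $\Gamma$ is of positive or negative type. □

### 5.2 Eliminating Constants

An *instance with constants* consists of a network $S$ whose scopes may contain admissible constants, a solution $m$, and a set $N$ of non-solutions. Replacing a constant by a variable may create informative assignments in which that variable takes the wrong value. The next condition lets us exclude them. For $\pi:K\to\{0,1\}$, let $S^\pi$ be obtained from $S$ by replacing each constant $a$ with $\pi(a)$.

**Definition 5 (Robust Instance).** *An instance with constants is* robust *if, for each $\pi$, one of the following holds: (a) a solution of $S^\pi$ is supplied; (b) for every assignment $y$, there is an $e\in N$ such that $y$ violates all the constraints of $S^\pi$ coming from $\kappa(e)$.*

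**Lemma 4.** *A robust instance can be transformed in polynomial time into an instance of $\mathrm{Conv}^+(\Gamma)$ that has an informative assignment if and only if the original one does.*

*Proof.* Replace each constant $a\in K$ by a new variable $\tau_a$. Assignments become pairs $(y,\pi)$, where $\pi(a)$ is the value of $\tau_a$. Let $T$ be the set of all constraints over $\Gamma$ on the variables $\tau_a$ that hold when $\pi$ is the identity. The bias is $S\cup T$.

Extend $m$ and the members of $N$ by the identity, and use them as positive and negative examples respectively. For each $\pi$ that violates $T$ and comes with a solution $y_\pi$ of $S^\pi$, add the negative example $(y_\pi,\pi)$. It only violates constraints of $T$. Consequently, $(y,\mathrm{id})$ is informative exactly when $y$ was.

Let $(y,\pi)$ be informative. Then (b) fails for $\pi$, so $y_\pi$ is supplied. Hence $\pi$ satisfies $T$, for otherwise $(y_\pi,\pi)$ would be a negative example with $\kappa(y_\pi,\pi)\subseteq\kappa(y,\pi)$.

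Suppose that $\pi$ is not the identity. In case (ii), $T$ contains $R(\tau_0,\dots,\tau_0)$ for every $R\in\Gamma$. So $\Gamma$ is 1-valid, and its relations are closed under complementation because we are not in case (i). In case (iii), each tuple of each relation gives a constraint of $T$, so $\pi$ preserves every relation. It is not constant, as $\Gamma$ is neither 0-valid nor 1-valid, and so it is complementation. In both cases, complementing all variables preserves $\kappa$ and turns $\pi$ into the identity. □

### 5.3 The Reductions

The first reduction is related to the hardness of generating minimal directed cuts, due to Boros et al. [4]. We use a digraph with four layers, which makes the instances robust and handles three obstructions at once.

**Lemma 5.** *For obstructions 1, 2 and 3, deciding whether a robust instance has an informative assignment is NP-hard.*

*Proof.* Start from a nonempty CNF formula without empty clauses. Replace its literals by distinct variables $a_1,\dots,a_n$. For opposite literals $a_i,a_j$, add the clauses $a_i\vee a_j$ and $\neg a_i\vee\neg a_j$. The resulting formula $\psi$ is equisatisfiable with the first. Its clauses are positive or negative, and each variable occurs in both kinds.

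*The digraph.* The layers are
$$V_0=\{a_0,a_1,\dots,a_n\},\qquad V_1=\{p\}\cup\{w_C\mid C\text{ a negative clause}\},$$
$$V_2=\{s,t\},\qquad V_3=\{q\}\cup\{v_C\mid C\text{ a positive clause}\}.$$
The arcs are $(p,s)$, $(t,q)$, and

- $(q,a_i)$ and $(a_i,p)$ for $0\le i\le n$;
- $(s,v_C)$ and $(v_C,a_i)$ for each positive clause $C$ and each $a_i$ in $C$;
- $(a_i,w_C)$ and $(w_C,t)$ for each negative clause $C$ and each $a_i$ in $C$.

Each arc goes from one layer to the next, modulo 4. Each vertex has both incoming and outgoing arcs.

A 0/1 labelling of the vertices *violates* $(u,v)$ if $u>v$. Call it *good* if it violates some arc, while each vertex has an unviolated incoming arc and an unviolated outgoing arc. We claim that a good labelling exists if and only if $\psi$ is satisfiable.

Extend a model of $\psi$ by $s=p=v_C=1$ and $t=q=w_C=a_0=0$. Every vertex labelled 1 has a successor labelled 1, and every vertex labelled 0 has a predecessor labelled 0. One arc of a path $v_C,a_1,w_{C'}$ is violated. So this labelling is good.

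Conversely, a good labelling cannot violate the only incoming arc or the only outgoing arc of a vertex. This gives
$$t\le q\le a_0\le p\le s,\qquad s\le v_C,\qquad w_C\le t.$$
If $s=0$, all of $V_2$ is labelled 0. The condition on outgoing arcs then forces 0 on $V_1$, $V_0$ and $V_3$ in turn, and no arc is violated. Symmetrically, $t=1$ forces 1 everywhere. So $s=1$ and $t=0$. Each $v_C$ now needs a successor labelled 1 and each $w_C$ a predecessor labelled 0, which means that $\psi$ is satisfied.

*The network.* There is one variable for each vertex. An arc $(u,v)$ is encoded as follows.

1. With obstruction 1, use $u\to v$.
2. With obstruction 2, the variables of $V_1\cup V_3$ store negated labels. Use $\mathrm{NAND}(u,v)$ if $u\in V_0\cup V_2$, and $\mathrm{OR}(u,v)$ otherwise.
3. With obstruction 3, introduce a variable $z$ for this arc. Use $\mathrm{NAND}(u,z)$ and one *auxiliary* constraint, either $z\neq v$ or $z=u\oplus v$.

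Labellings correspond bijectively to the assignments that satisfy all auxiliary constraints. Under this correspondence, the main constraint of an arc is violated exactly when the arc is.

Let $m$ encode the all-zero labelling. For each vertex $u$, put in $N$ the labelling in which only $u$ is 1 and the labelling in which only $u$ is 0. They violate exactly the outgoing and the incoming arcs of $u$, respectively. With obstruction 3, also put in $N$ each assignment obtained from $m$ by flipping one variable $z$. It violates only the auxiliary constraint on $z$, because $u=0$. The informative assignments are then exactly the encodings of good labellings.

*Robustness.* Suppose that (b) fails for $\pi$, with witness $y$. In $S^\pi$, the assignment $y$ satisfies all auxiliary constraints, and each vertex has an outgoing arc whose main constraint holds. Follow four such arcs from $V_0$, and let $b_0,\dots,b_4$ be the values of the vertex variables visited. Two of $b_0,b_2,b_4$ are equal. The encoding of an arc depends only on the parity of its starting layer. So the segment between these two equal values, repeated twice if it has length two, gives a solution of $S^\pi$. This solution is constant on each layer and on the variables $z$ between two given layers. There are only constantly many assignments of this form, and the reduction tries them all. □

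**Lemma 6.** *For obstructions 4 and 5, deciding whether a robust instance has an informative assignment is NP-hard.*

*Proof.* We use a single ternary relation $\rho$. Every variable has a *type* in $\{1,2,3\}$ and occurs only in the position given by its type. Such an instance is robust when $N\neq\varnothing$. Indeed, if $\rho$ becomes empty under $\pi$, then (b) holds. Otherwise one of its tuples, assigned by types, solves $S^\pi$.

Negating a coordinate of $\rho$ together with all variables of that type preserves the violated sets. We may therefore work with any variant of $\rho$.

*Switches.* Assume that $000\in\rho$, that $001\notin\rho$, and that the projection of $\rho$ on its first two coordinates is equality. Take a CNF formula $\psi$ on $x_1,\dots,x_n$, with $n\ge1$ and no empty clause. Add to it all tautologies $x_i\vee\neg x_i$.

Create variables $s,t$ of type 1, variables $u_1,\dots,u_n$ of type 2, and a variable $z_C$ of type 3 for each clause $C$. A literal $x_i$ of $C$ gives the constraint $\rho(s,u_i,z_C)$, and a literal $\neg x_i$ gives $\rho(t,u_i,z_C)$. Let $m$ be the zero vector, and let $N$ consist of the unit vectors of the $z_C$. An assignment is informative exactly when it is a non-solution that satisfies at least one constraint of each clause.

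Consider an informative assignment. If $s=t$, the tautologies force $u_i=s$ for all $i$. All constraints of a clause then receive the same tuple, so they all hold, a contradiction. Hence $s\ne t$, and setting $x_i$ to true when $u_i=s$ satisfies $\psi$.

Conversely, give the $u_i$ the values of a model of $\psi$, and set $s=1$ and $t=0$. Choose each $z_C$ so that the constraint of a true literal holds. One constraint of each tautology is violated, so the assignment is informative.

*One-in-three.* We reduce from 3-colouring. For three variables of distinct types, $[a,b,c]$ denotes the constraint that exactly one of them is 1. For $a,b$ of distinct types, an *exclusion* between them is a constraint $[a,b,z]$, where $z$ is a private variable. It can be satisfied exactly when $a$ and $b$ are not both 1. With subscripts indicating types, the network contains:

- the constraint $c_0=[s_1,s_2,s_3]$, and an exclusion between each two of its variables;
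- a constraint $[v_1,v_2,v_3]$ for each vertex $v$;
- for each edge $uv$ and each $j\in\{1,2,3\}$, a constraint $[a,b,s_j]$ with new variables $a,b$ of the two other types, an exclusion between $a$ and $u_j$, and one between $b$ and $v_j$.

Setting exactly the variables of type $i$ to 1 gives a solution $m_i$. Let $m=m_1$.

Each constraint other than $c_0$ can be violated alone. For an exclusion, flip its private variable in $m_1$. For $[v_1,v_2,v_3]$, lower $v_1$ in $m_1$. For $[a,b,s_j]$, lower $a$ in the solution $m_i$ where it is 1. In the last two cases, repair the affected exclusions through their private variables. Let $N$ consist of these assignments. An assignment is then informative exactly when it violates $c_0$ and nothing else.

Such an assignment has $s_1=s_2=s_3=0$, by the exclusions. For each edge $uv$ and each $j$, one of $a,b$ is then 1, so $u_j$ and $v_j$ are not both 1. The vertex variables thus describe a proper colouring. Conversely, encode a proper colouring and set all $s_j$ to 0. For each edge $uv$ and each $j$, set $(a,b)=(1,0)$ if $u_j=0$, and $(a,b)=(0,1)$ otherwise. With suitable private variables, only $c_0$ is violated. □

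*Proof of Theorem 1.* For tame languages, apply Lemma 1 with Propositions 1 and 2. For the others, Lemma 3 supplies an obstruction, and Lemmas 4, 5 and 6 reduce an NP-complete problem to non-convergence with one positive example. Membership in coNP follows from Lemma 1. □

**Example 2.** The running example of [2] is the language $\{\le,\ne,\ge\}$. Convergence is coNP-complete for it on every fixed ordered domain with at least two values. Use the network of Lemma 5 with $\le$ as the implication. An informative assignment over the larger domain violates some arc $(u,v)$. Mapping the values at least as large as that of $u$ to 1, and the others to 0, gives a good labelling. ♢

## 6 Training Sets Without Positive Examples

We now prove Theorem 2. For a tame language, the satisfiability of $S$ is decided by Gaussian elimination or by checking the assignment $m$ of Proposition 2. By Section 4, we may assume that $S$ is unsatisfiable.

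Call a subset of $S$ *uncovered* if it is satisfiable but no negative example satisfies it. An assignment is now informative exactly when it satisfies an uncovered set. If $I$ is a minimal uncovered set and $c\in I$, then some example $e_c$ satisfies $I\setminus\{c\}$.

### 6.1 Languages of Positive or Negative Type

**Proposition 3.** *If $\Gamma$ is of positive type and $S$ is unsatisfiable, an informative assignment can be found in polynomial time when one exists.*

*Proof.* Let $I$ be a minimal uncovered set, and let $I_0$ consist of its constraints that are not equalities. The algorithm tries all choices for the objects of bounded size used below.

Suppose that $|I_0|\ge k+2$, and take the examples $e_c$ of $k+2$ members of $I_0$. Set a variable to 1 when it is 1 in at least two of them. The equalities of $I$ hold in all these examples, and so they hold in the result. A negative literal of $I_0$ fails in at most one example, so it holds too. A positive clause holds in at least $k+1$ examples, so one of its variables is 1 twice. The result satisfies $I$ and is informative.

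Suppose now that $|I_0|\le k+1$. Let $F$ be the set of variables of the negative literals of $I_0$. For $Y\supseteq F$, let $\mathrm{reach}(Y)$ be the set of vertices joined to $F$ by a path of $\Phi$ inside $Y$. For a solution $y$ of $I_0$, let $R(y)=\mathrm{reach}(y^{-1}(0))$. Write $\langle Z\rangle$ for the assignment that is 0 exactly on $Z$.

Fix a solution $x$ of $I$, and let $T$ be the set of variables of $I_0$ on which $x$ is 1. Note that no equality of $I$ leaves $R(x)$. The algorithm tests $\langle Z\rangle$ for the sets
$$Z=\mathrm{reach}(X\setminus T),\qquad Z=R(e),\qquad Z=\mathrm{reach}(R(e)\setminus\{v\}),$$
where $e\in N$ satisfies $I_0$ and $v\notin F$. All these assignments satisfy $I_0$.

Assume that all tests fail. For each tested $Z$, some example $e'$ then satisfies $I_0$ and all equalities that do not leave $Z$. It follows that $R(e')$ is the union of $Z$ and of some components of $\Phi-Z$. In particular, the first test yields an example $e$ that satisfies $I_0$ and has $R(e)\supseteq R(x)$. Among such examples, minimize first the number of components of $\Phi-R(e)$, and then $|R(e)|$.

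As $\langle R(e)\rangle$ is not informative, some equality of $I$ joins a vertex $v\in R(e)$ to a vertex outside $R(e)$. We have $v\notin R(x)$, so $Z=\mathrm{reach}(R(e)\setminus\{v\})$ contains $R(x)$. In $\Phi-Z$, every vertex of $R(e)\setminus Z$ is joined to $v$, and hence to a component of $\Phi-R(e)$. So $\Phi-Z$ has no more components than $\Phi-R(e)$. For the example $e'$ associated with $Z$, either $R(e')=Z$, or $\Phi-R(e')$ has fewer components than $\Phi-Z$. Both contradict the choice of $e$. □

### 6.2 Languages of Parity Type

We use one published result [5, Theorem 1.3], which is derived from the enumeration of matroid circuits [10]. It states that the maximal satisfiable subsystems of a system of linear equations modulo 2 can be listed in incremental polynomial time. That is, for any $p$, one can find $p$ of them, or all of them if there are fewer, in time polynomial in $p$ and the size of the system.

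**Proposition 4.** *If $\Gamma$ is of parity type and $S$ is unsatisfiable, an informative assignment can be found in time $n^{O(\log n)}$ when one exists.*

*Proof.* Choose an uncovered set $Q\cup H$, where $Q$ consists of its cubes and $H$ of its other equations. Take $|Q|$ maximum and then $H$ minimal.

Suppose that $H=\varnothing$. A minimal uncovered subset of $Q$ either has at most two members, or is satisfied by the coordinatewise majority of three of its examples $e_c$. Both possibilities are tested in polynomial time. We therefore assume that $H\ne\varnothing$.

*It suffices to guess $Q$.* Given $Q$, substitute the values that it fixes. List the maximal sets $H'$ of equations for which $Q\cup H'$ is satisfiable, stopping after $|N|+1$ of them, and test one solution of each $Q\cup H'$. If the list is complete, one of its members contains $H$. Otherwise one of the sets $Q\cup H'$ is uncovered, because an example satisfies at most one of them. We will show that $Q$ is determined by one variable and $O(\log n)$ examples, and the algorithm tries all such choices.

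*Two properties of the examples.* Let $r(y)$ be the set of equations of $H$ violated by $y$. For each $\ell\in H$, choose an example $e_\ell$ that satisfies $Q$ and has $r(e_\ell)=\{\ell\}$. A sum of an odd number of assignments satisfies each cube that they all satisfy. Its set $r$ is the symmetric difference of theirs.

The algorithm first tests all sums of at most $2k+3$ examples. If these tests fail, the following properties hold.

- **(A)** No example $e$ satisfying $Q$ has $|r(e)|$ even and at most $2k+2$. Otherwise $e+\sum_{\ell\in r(e)}e_\ell$ would satisfy $Q\cup H$.
- **(B)** If $y$ satisfies a set of cubes $Q'\supsetneq Q$, then some example $e$ satisfies $Q'$ and has $r(e)\subseteq r(y)$. This follows from the maximality of $|Q|$.

*The other cubes.* Let $e_0$ be one of the $e_\ell$. It agrees with any solution of $Q\cup H$ on the variables of $Q$, and it violates exactly one equation of $H$. So some variable $w$ outside $Q$ occurs in an odd number of equations of $H$. Let $G$ be the set of cubes outside $Q$ that are satisfied by $e_0$ and do not involve $w$.

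For a vector $d$, let $L(d)$ be the set of equations of $H$ whose truth value changes when $d$ is added. On the vectors that vanish on the variables of $Q$, the linear map $L$ reaches all subsets of $H$. Indeed, it reaches $\{\ell\}$ at the sum of $e_\ell$ and a solution of $Q\cup H$.

For $\gamma\in G$, let $U_\gamma$ be the image under $L$ of the vectors that vanish on the variables of $Q$ and $\gamma$. This space has codimension at most $k$, so its minimal nonempty members have at most $k+1$ elements. The unit vector of $w$ gives a member of odd size, which is a disjoint union of minimal members. We can thus choose a minimal member $O_\gamma$ of odd size, and a vector $d_\gamma$ that vanishes on the variables of $Q$ and $\gamma$ and has $L(d_\gamma)=O_\gamma$.

Put $\sigma_\gamma=\sum_{\ell\in O_\gamma}e_\ell$. Then $\sigma_\gamma+d_\gamma$ solves $Q\cup H$. Hence the solutions of $Q\cup H$ that agree with $\sigma_\gamma$ on the variables of $\gamma$ form a nonempty affine space $A_\gamma$. It contains at least a fraction $2^{-k}$ of all solutions of $Q\cup H$.

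Say that $\gamma$ *hits* $\gamma'$ if some $e_\ell$ with $\ell\in O_\gamma$ violates $\gamma'$. Each $\gamma$ hits itself. Otherwise $\sigma_\gamma+d_\gamma$ would satisfy $Q\cup H\cup\{\gamma\}$, contrary to the maximality of $|Q|$.

*Among any $2^k+1$ members of $G$, one hits another.* Two of them, $\gamma$ and $\gamma'$, have a common point $x\in A_\gamma\cap A_{\gamma'}$. Suppose that neither hits the other. The assignment $x+\sigma_\gamma+\sigma_{\gamma'}$ agrees with $\sigma_{\gamma'}$ on the variables of $\gamma$, and with $\sigma_\gamma$ on those of $\gamma'$. It therefore satisfies $Q\cup\{\gamma,\gamma'\}$. By (B), some example $e$ satisfies these cubes and has $r(e)\subseteq O_\gamma\cup O_{\gamma'}$. By (A), $|r(e)|$ is odd.

Partition $r(e)$ into $r_1\subseteq O_\gamma$ and $r_2\subseteq O_{\gamma'}$. By symmetry, assume that $|r_1|$ is even and $|r_2|$ is odd. The assignment
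$$y=e+\sum_{\ell\in r_1}e_\ell+d_{\gamma'}$$
satisfies $Q\cup\{\gamma'\}$, and $r(y)=O_{\gamma'}\setminus r_2$ has even size. By (B), some example $e'$ satisfies $Q\cup\{\gamma'\}$ and has $r(e')\subseteq r(y)$. Now $r(y)\setminus r(e')=L(y+e')$ belongs to $U_{\gamma'}$ and is a proper subset of $O_{\gamma'}$. So it is empty, and $r(e')=r(y)$ contradicts (A).

*Recovering $Q$.* By Turán's theorem, any $p$ members of $G$ contain at least $p(p/2^k-1)/2$ pairs in which one hits the other. So one of them hits at least $p/2^{k+1}$ of them, counting itself. Choosing greedily, we obtain $O(2^k\log n)$ members that together hit all of $G$. Take their examples $e_\ell$, at most $k+1$ for each, together with $e_0$. Then $Q$ is exactly the set of cubes that do not involve $w$ and are satisfied by all these examples. □

Theorem 2 follows from Propositions 1 to 4, Lemma 1 and Theorem 1.

## 7 Related Work

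The closest result is Theorem 2 of Bessiere et al. [2], which proves coNP-completeness with one language. That paper also gives a polynomial test under conditions on the instance: the clausal encoding of the version space must reduce to unit clauses, and complete background knowledge must be supplied. The conditions in Theorem 1 concern only the language. The reduction of [2] uses the bias of all constraints over its language, whereas ours use the freedom to choose a bias that their definition of the problem allows.

Hirsh, Mishra and Pitt [9] study operations on version spaces through the consistency problem. Bessiere, Carbonnel and Katsirelos [1] classify languages by the number of partial queries needed for acquisition. Böhler et al. [3] show that equivalence of two given Boolean networks is polynomial for Horn, dual Horn, bijunctive and affine languages, and coNP-complete otherwise. Each of their four tractable classes contains languages for which convergence is hard.

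By Lemma 1, convergence asks whether a list of minimal nonempty violated sets is complete. Some special cases are therefore known from the theory of enumeration. For implication alone, hardness follows from the result of Boros et al. [4] on minimal directed cuts. For equalities alone, the relevant sets are minimal cuts, listed by Tsukiyama et al. [12]. For parity equations alone, they are matroid circuits, listed by Khachiyan et al. [10].

Our algorithms borrow three ideas from this area. The growth of connected sets in Proposition 2 comes from cut enumeration, and the pairwise closure test in Proposition 1 comes from circuit enumeration. The voting step in Proposition 3 is related to the treatment of hypergraphs with bounded edge size [7]. The additional work lies in handling cubes and clauses together with the equations. The constraints $T$ in Lemma 4 follow the usual way of simulating constants through endomorphisms, as in the indicator construction of [8].

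When $S$ is unsatisfiable, convergence amounts to the completeness of a list of maximal satisfiable subsets. Creignou et al. [5] solve this for parity equations. Defrain, Jazeron and Makino [6] recently proved it hard for Horn formulas. Their construction uses a clause of unbounded length, so it does not concern a finite language.

## 8 Conclusion

We have classified the convergence problem over all finite Boolean languages. Once a positive example is available, it is polynomial for languages of parity, positive or negative type, and coNP-complete for all others. In the polynomial cases, an active learner can efficiently find its next informative query or establish that none remains. The same languages are coNP-complete for arbitrary training sets, and no others unless NP has quasi-polynomial algorithms.

One bound is not known to be tight. For languages of parity type, with no positive example and an unsatisfiable bias, we obtain quasi-polynomial rather than polynomial time. Classifications for larger domains, and for the bias of all constraints over the language, are also left open.
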